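\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sig}{\operatorname{Sig}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Corr}{\operatorname{Corr}}

\title{Marginal-Preserving Post-processing of Synthetic Data\\ for Rank Correlation Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small error in the Pearson correlation of a synthetic dataset can be removed by a small change of the data. We ask whether the same holds for rank correlations, with the marginals left intact. For Kendall's tau the answer is yes. For any original and synthetic datasets with $n$ rows, $m$ features and no ties, permuting entries within the synthetic columns restores the original Kendall matrix exactly. If the initial error is $\varepsilon$, the correction has relative size $O(\varepsilon^{1/\max(4,m-1)}+n^{-1/4})$, with an additional logarithmic factor when $m=5$. The same bound holds for matching the multivariate Kendall coefficients of all subsets of features at once, and for that problem the exponent is optimal in every dimension. For the matrix alone, it is optimal when $m\le5$ and within a factor of three in general. For Spearman's rho the answer is no: from three features on, an arbitrarily small error can force a correction of constant relative size. For fixed $m$, we also obtain a polynomial-time additive approximation scheme for the smallest exact Kendall correction.
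\end{abstract}

\section{Introduction}

Synthetic tables stand in for data that are confidential or scarce. They are expected to reproduce both the distribution of each feature and the dependence between features. When a generator gets the dependence slightly wrong, one may try to repair its output. Ounissi, J\"averg\r{a}rd, Zeghina and Muntean~\cite{OJZM} solved this problem for Pearson correlation. Given original data $O$ and synthetic data $S$, they found the dataset nearest to $S$ with the correlation matrix of $O$ and prescribed means and standard deviations. They also bounded the correction in terms of $\|\Corr(O)^{1/2}-\Corr(S)^{1/2}\|$. Their correction alters the marginals and may produce inadmissible values, and they name rank-based correlations as a direction for future work.

The usual way to change dependence while keeping the marginals is to permute the entries within each column, as in the methods of Iman and Conover~\cite{IC} and of Ruscio and Kaczetow~\cite{RK}. These methods match the target approximately and are not designed to stay near a given table. Resampling the rows~\cite{WSHGS} is another option, but in general it changes the marginals. Much is known about which targets are attainable. Kendall matrices form the cut polytope~\cite{MNS}, and every correlation matrix is a Spearman matrix exactly when the dimension is at most nine~\cite{DL,WZ}. Such results do not say whether a target can be attained \emph{near given data}.

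This leads to the following question: if the rank correlations of $S$ are close to those of $O$, can they be made equal by a small rearrangement of $S$? We show that the two standard rank correlations give opposite answers.

For Kendall's tau a small correction always exists (Theorem~\ref{thm:main}). The match is exact for every sample size, the bound is a power of the initial error, and the only assumption on the data is the absence of ties. The theorem also covers the whole concordance signature~\cite{MNS}, and hence every rank statistic that is an average over pairs of rows. For the signature, the best exponent with $m$ features is exactly $1/\max(4,m-1)$. For the Kendall matrix alone, the best exponent is still of order $1/m$ (Theorem~\ref{thm:lower}). The problem thus has a curse of dimensionality that is absent from the bound in~\cite{OJZM}. For Spearman's rho and $m\ge3$, no bound tending to zero with the error exists (Theorem~\ref{thm:spearman}). The same example shows that the Pearson bound of~\cite{OJZM} has no marginal-preserving counterpart.

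The main difficulty is that the target may lie on or near any face of the cut polytope. Some order patterns of pairs of rows must then be made rarer without making any other pattern more frequent. We achieve this by merging rows through fair games. This is a randomized form of Zykov symmetrization~\cite{Zykov}, and it is the compulsive gambler process of Aldous, Lanoue and Salez~\cite{ALS} with a fixed order of meetings. Fairness makes the counts of the other patterns martingales. The surviving players form an antichain, so they occupy a set of dimension $m-1$, which explains the exponent. Pairs inside a merged group are then free to take new patterns, and we use them to reach the target exactly.

The closest earlier results are the removal lemmas for permutations~\cite{KK,FW,GHKP,LSW}, which say that a permutation with few copies of a pattern is near one with none. In particular, Fox and Wei~\cite{FW} approximate a permutation by a blow-up of a sample in the earth mover's distance, and use the sparsity of pattern-avoiding sets. Those results concern two rankings and the elimination of patterns. Here there are $m$ rankings, and the count of every pair pattern is prescribed.

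\section{Background}

We fix the notation and recall one classical result. Throughout, $m,n\ge2$ and $\N=\{0,1,\dots\}$. The letters $C,c,n_0$ denote positive constants that depend only on $m$, and $C,c$ may change from line to line. We write $\|\cdot\|$ for the Euclidean and Frobenius norms.

A \emph{dataset} is a matrix $A\in\R^{n\times m}$ with no repeated value in any column. Its columns (features) are $A_1,\dots,A_m$ and its rows are $A^1,\dots,A^n$. We denote the original dataset by $O$ and the synthetic one by $S$. Let $L$ be the largest range, that is, maximum minus minimum, of a column of $S$. A \emph{rearrangement} of $S$ is obtained by permuting the entries of each column separately, so it has exactly the marginals of $S$. The \emph{relative size} of a correction $\hat S$ is $\|\hat S-S\|/(\sqrt n\,L)$.

A \emph{type} is a vector $t\in\{-1,1\}^m$ with $t_1=1$. There are $K=2^{m-1}$ types. Two points $x,y\in\R^m$ that differ in every coordinate form a pair of type $t$ if $\operatorname{sign}(x-y)=\pm t$. Let $a_t(A)$ be the number of unordered pairs of rows of type $t$, and let $a(A)=(a_t(A))_t\in\N^K$. The \emph{signature} and the \emph{Kendall matrix} of $A$ are
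\[
\Sig(A)=\binom n2^{-1}a(A),\qquad \tau(A)=\sum_t\Sig_t(A)\,tt^T .
\]
The signature is a linear reparametrization of the concordance signature of~\cite{MNS}. It determines the multivariate Kendall coefficient of every subset of features. Since $\|tt^T\|=m$,
\begin{equation}\label{eq:tausig}
\|\tau(O)-\tau(S)\|\le m\,\|\Sig(O)-\Sig(S)\|_1 .
\end{equation}
The \emph{Spearman matrix} $\rho(A)$ is the Pearson correlation matrix of the column ranks of $A$.

For $0<\varepsilon\le1$, define
\[
\omega(\varepsilon)=
\begin{cases}
\varepsilon^{1/4}, & m\le4,\\
\varepsilon^{1/4}\sqrt{2+\log(1/\varepsilon)}, & m=5,\\
\varepsilon^{1/(m-1)}, & m\ge6,
\end{cases}
\]
and set $\omega(0)=0$ and $\omega(\varepsilon)=\omega(1)$ for $\varepsilon>1$. The function $\omega$ is nondecreasing, and $\omega(r\varepsilon)\le r\,\omega(\varepsilon)$ for $r\ge1$. For $\varepsilon\le1$ it satisfies
\begin{equation}\label{eq:omega}
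\omega(\varepsilon)\ge\varepsilon^{1/4},\qquad
\sum_{k\ge0}\omega\Bigl(\bigl(1-\tfrac1{2K}\bigr)^k\varepsilon\Bigr)\le C\,\omega(\varepsilon).
\end{equation}

To pass from signatures to Kendall matrices we use the integer linear map $Mz=\sum_tz_t\,tt^T$ on $\R^K$. Note that $Ma(A)=\binom n2\tau(A)$ and that each diagonal entry of $Mz$ equals $\sum_tz_t$. The following statement is the case of a zero objective in the proximity and sensitivity theorems of Cook, Gerards, Schrijver and Tardos~\cite{CGST}; see also~\cite[Section~17.2]{Schrijver}. It holds for any integer matrix $M$, with a constant depending only on $M$.

\begin{prop}[Sensitivity of integer programs]\label{prop:ip}
Let $z'\in\N^K$.
\begin{enumerate}
\item[(a)] For every $z\in\N^K$ there is $b\in\N^K$ with $Mb=Mz'$ and $\|b-z\|_1\le C(\|Mz'-Mz\|+1)$.
\item[(b)] For every real $z\ge0$ with $Mz=Mz'$ there is $b\in\N^K$ with $Mb=Mz'$ and $\|b-z\|_1\le C$.
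\end{enumerate}
\end{prop}

\section{Methodology}

In the lemmas and proofs of this section we translate the columns and rescale, so that $L=1$ and the rows of $S$ lie in $[0,1]^m$.

A \emph{configuration} on $V\subset\{1,\dots,n\}$ is a family $X=(x_v)_{v\in V}$ of rows of $S$, with repetitions allowed. A pair $\{u,v\}\subset V$ with $x_u\ne x_v$ has a type, whereas a pair with $x_u=x_v$ has none. We write $a_t(X)$ for the number of pairs of type $t$. The \emph{$t$-degree} of $v$ is the number of such pairs containing $v$. Given target counts $b$, we first merge rows and set a few aside until $a_t(X)\le b_t$ for all $t$. We then supply the missing pairs.

The merging is done by the following process. Let $G$ be a graph on $V$, and give each vertex $v$ the weight $w_v=1$. Visit each edge once, in a fixed order. At the edge $uv$, do nothing if $w_uw_v=0$. Otherwise, $u$ takes all the weight of $v$ with probability $w_u/(w_u+w_v)$, and $v$ takes all the weight of $u$ with the remaining probability. The final weights are nonnegative integers with sum $|V|$, they satisfy $w_uw_v=0$ on every edge, and isolated vertices keep the weight $1$. Write $w(Q)=\sum_{v\in Q}w_v$.

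Part (a) of the first lemma is the second-moment computation of~\cite{ALS}. Part (b) will control the counts that we do not wish to change.

\begin{lemma}\label{lem:game}
Suppose that $G$ has $e$ edges and degrees at most $D_G$. The final weights have the following properties.
\begin{enumerate}
\item[(a)] For every partition $\mathcal Q$ of $V$, we have $\sum_{Q\in\mathcal Q}\E\,(w(Q)-|Q|)^2\le2e$.
\item[(b)] Let $H$ be a graph on $V$ that shares no edge with $G$, has $|H|$ edges and has degrees at most $D$. Then $Z=\sum_{yz\in H}w_yw_z$ satisfies
\[
\E Z=|H|,\qquad \Var Z\le2eD(D+D_G).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The game at $uv$ adds an amount $\xi$ to $w_u$ and subtracts it from $w_v$. Given the past, $\xi$ has mean $0$ and variance $w_uw_v$. Hence a product of weights of distinct vertices keeps its conditional mean, unless it contains both $w_u$ and $w_v$, in which case it becomes zero. Such a product therefore has expectation at most $1$ at all times.

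We claim that, for distinct $u,v,z$ and at all times,
\begin{equation}\label{eq:fourth}
\E\,[w_uw_vw_z^2]\le1+D_G .
\end{equation}
A game not involving $z$ does not increase the expectation, and a game at $zu$ or $zv$ makes the product zero. A game at $zy$ with $y\notin\{u,v\}$ increases the expectation by $\E[w_uw_vw_zw_y]\le1$. There are at most $D_G$ such games, which proves~\eqref{eq:fourth}.

For (a), note that $w(Q)$ is a martingale. Only edges $uv$ with exactly one end in $Q$ affect it, and each adds $\E[w_uw_v]\le1$ to its variance. Every edge is counted for at most two parts.

For (b), put $g_u=\sum_{z:\,uz\in H}w_z$. If $uv$ is an edge of $G$, then neither $g_u$ nor $g_v$ involves $w_u$ or $w_v$, and the game at $uv$ changes $Z$ by $\xi(g_u-g_v)$. So $Z$ is a martingale, and this game adds
\[
\E[w_uw_v(g_u-g_v)^2]\le\E[w_uw_vg_u^2]+\E[w_uw_vg_v^2]
\]
to its variance. Expanding the squares and using~\eqref{eq:fourth}, each term on the right is at most $D(D-1)+D(1+D_G)=D(D+D_G)$. Summing over the $e$ games completes the proof.
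\end{proof}

A game may move weight between distant points. The next lemma shows that the final weights can nevertheless be produced by short moves, provided that $G$ contains \emph{all} pairs of some type among its vertices. It combines the standard dyadic matching argument (see, e.g., \cite{FG}) with the sparsity of antichains.

\begin{lemma}\label{lem:transport}
Let $(x_u)_{u\in U}$ be a configuration and $s$ a type. Let $G$ be the graph of all pairs of type $s$ in $U$, and suppose that it has $e\ge1$ edges. For the final weights $w$, set
\[
T=\min_\varphi\sum_{u\in U}\|x_{\varphi(u)}-x_u\|^2,
\]
where $\varphi:U\to U$ ranges over the maps with $|\varphi^{-1}(v)|=w_v$ for all $v$. Then $\E T\le Cn\,\omega(e/n^2)^2$.
\end{lemma}

\begin{proof}
At level $j\ge0$, partition $[0,1]^m$ into dyadic cubes of side $2^{-j}$. Identify a cube $Q$ with the set of $u$ such that $x_u\in Q$. The cubes of level $j$ fall into at most $m2^{j(m-1)}$ diagonal lines of direction $s$. Points in two different cubes of the same line form a pair of type $s$, so at most one cube on each line has positive final weight. Put
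\[
R_j=\sum_{Q\text{ of level }j}(w(Q)-|Q|)_+ .
\]
This sum has at most $m2^{j(m-1)}$ nonzero terms. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:game}(a),
\[
\E R_j\le\bigl(2e\,m\,2^{j(m-1)}\bigr)^{1/2}.
\]

Place one source and $w_u$ targets at $x_u$, for each $u\in U$. For $j=J,J-1,\dots,0$, match as many of the remaining sources and targets as possible inside each cube of level $j$. This defines an admissible $\varphi$. Exactly $R_j$ targets remain after level $j$, and a match made at level $j$ costs at most $m4^{-j}$. Hence
\[
\E T\le mn4^{-J}+\sum_{j=1}^Jm4^{1-j}\,\E R_j
\le Cn\Bigl(4^{-J}+\sqrt{e/n^2}\,\sum_{j=1}^J2^{j(m-5)/2}\Bigr).
\]
The last sum is bounded if $m\le4$, equals $J$ if $m=5$, and is at most $C2^{J(m-5)/2}$ if $m\ge6$. In each case, the choice $J=\lceil\log_2(n^2/e)/\max(4,m-1)\rceil$ gives the claim.
\end{proof}

We can now lower one count while hardly raising the others. The random fluctuation of a count may be much larger than the desired decrease. To compensate, we first set aside the rows of largest degree, which creates a margin proportional to that fluctuation.

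\begin{lemma}\label{lem:step}
Let $X$ be a configuration on $V$, let $s$ be a type, and let $\Delta$ be an integer with $1\le\Delta\le a_s(X)$. There is a configuration $X'$ on a set $V'\subset V$ such that
\[
|V\setminus V'|\le C\sqrt\Delta,\qquad
\sum_{v\in V'}\|x'_v-x_v\|^2\le Cn\,\omega(\Delta/n^2)^2,
\]
and
\[
a_s(X')\le a_s(X)-\Delta+\frac\Delta{2K},\qquad
a_t(X')\le a_t(X)+\frac\Delta{2K}\quad(t\ne s).
\]
\end{lemma}

\begin{proof}
Let $h=\lceil16K^2\sqrt\Delta\rceil$. For each type $t$ in turn, delete a vertex of currently largest $t$-degree $h$ times, stopping if no vertex is left. Let $V'$ be the remaining set, so that $|V\setminus V'|\le Kh\le C\sqrt\Delta$. Let $a'_t$ be the number of pairs of type $t$ in $V'$, and let $D_t$ be the largest $t$-degree in $V'$, with $D_t=0$ if $V'$ is empty. Degrees only decrease, so each of the deletions made for $t$ removed at least $D_t$ pairs of that type. Thus
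\begin{equation}\label{eq:margin}
a'_t+hD_t\le a_t(X)\qquad\text{for all }t.
\end{equation}
If $a'_s=0$ or $hD_s\ge\Delta$, the restriction of $X$ to $V'$ has the required properties. We may therefore assume that $a'_s\ge1$ and $D_s<\Delta/h\le\sqrt\Delta$.

If $a'_s\le\Delta$, let $U=V'$. Otherwise, let $U\subset V'$ be a minimal set containing at least $\Delta$ pairs of type $s$. Let $G$ be the graph on $V'$ formed by the pairs of type $s$ inside $U$. In both cases it has $1\le e\le\Delta+D_s\le2\Delta$ edges and degrees at most $\sqrt\Delta$.

Run the process on $G$. Take the optimal $\varphi$ of Lemma~\ref{lem:transport}, extend it by the identity on $V'\setminus U$, and set $x'_v=x_{\varphi(v)}$. Let $H_t$ be the graph of the pairs in $V'$ that have type $t$ in $X$ and are not edges of $G$. Since $w_uw_v=0$ on the edges of $G$,
\[
a_t(X')=Z_t:=\sum_{uv\in H_t}w_uw_v .
\]
Lemma~\ref{lem:game}(b) gives $\E Z_t=|H_t|$ and $\Var Z_t\le4\Delta D_t(D_t+\sqrt\Delta)$. By the inequalities of Markov and Chebyshev, with probability at least $1/2$ we have $T\le4\,\E T$ and, for all $t$,
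\begin{align*}
Z_t-|H_t|\le2\sqrt{K\Var Z_t}
&\le4\sqrt{K\Delta}\,D_t+4\sqrt K\,\Delta^{3/4}D_t^{1/2}\\
&\le4\sqrt{K\Delta}\,D_t+8K^2\sqrt\Delta\,D_t+\frac\Delta{2K}
\;\le\; hD_t+\frac\Delta{2K}.
\end{align*}
Fix such an outcome. The bound on the displacement follows from Lemma~\ref{lem:transport}. For $t\ne s$ we have $|H_t|=a'_t$, and~\eqref{eq:margin} gives the bound on $a_t(X')$. For $t=s$ there are two cases. If $a'_s\le\Delta$, then $H_s$ is empty and $a_s(X')=0\le a_s(X)-\Delta$. Otherwise $|H_s|\le a'_s-\Delta$, and~\eqref{eq:margin} applies again.
\end{proof}

The last lemma turns the inequalities $a_t(X)\le b_t$ into equalities and restores the marginals. Inside each group of merged rows, the types are assigned star by star, as in the special Gallai colorings of Gy\'arf\'as, P\'alv\"olgyi, Patk\'os and Wales~\cite{GPPW}.

\begin{lemma}\label{lem:complete}
Let $n\ge n_0$, and let $b\in\N^K$ have sum $\binom n2$. Let $X$ be a configuration on $V$ with $a_t(X)\le b_t$ for all $t$. Then there is a rearrangement $\hat S$ of $S$ with $a(\hat S)=b$ and
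\[
\|\hat S-S\|^2\le4\sum_{v\in V}\|x_v-S^v\|^2+C\bigl(n-|V|+\sqrt n\bigr).
\]
\end{lemma}

\begin{proof}
Let $q=\lceil3\sqrt{Kn}\rceil$, so that $\binom q2\ge2Kn$. Choose $n_0$ so that $n\ge4Kq\ge q+4K^2$ whenever $n\ge n_0$. Deleting vertices preserves the hypothesis. After at most $4Kq\le C\sqrt n$ deletions, we may assume that $h:=n-|V|\ge4Kq$.

\emph{Bundles.} Split $V$ into groups according to the value of $x_v$. Split the complement of $V$ into groups $W_1,\dots,W_\ell$: one of size $q$, exactly $2K^2$ of size two, and the rest of size one. We partition the pairs in $\{1,\dots,n\}$ that are not counted by $a(X)$ into \emph{bundles} of two kinds.
\begin{itemize}
\item List the members of each group as $v_0,v_1,\dots$. For $j\ge1$, the $j$ pairs $\{v_i,v_j\}$ with $i<j$ form the bundle of $v_j$.
\item The pairs between $W_i$ and $V\cup W_1\cup\dots\cup W_{i-1}$ form the bundle of $W_i$.
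\end{itemize}
All bundles have size at most $2n$, except possibly one, which has size at most $qn$.

\emph{Assigning types.} Give each type $t$ the budget $b_t-a_t(X)$. The budgets add up to the total size of the bundles. Go through the bundles in order of decreasing size. Assign each one a type whose remaining budget is at least its size, and charge that budget.

To see that this is always possible, let $j$ be the size of the current bundle. Let $R$ be the total size of the unassigned bundles, including the current one, which is also the total remaining budget. There is nothing to prove if $j\le1$. For $j\ge2$ it suffices to show that $R\ge Kj$.
\begin{itemize}
\item If $2\le j\le2K$, the groups of size two give $R\ge2K^2\ge Kj$.
\item If $2K<j\le q$, the group of size $q$ gives $R\ge1+\dots+(j-1)\ge Kj$.
\item If $q<j\le2n$, the same group gives $R\ge\binom q2\ge Kj$.
\item If $j>2n$, the bundle is the first one, and $R\ge h(n-1)/2\ge Kqn\ge Kj$.
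\end{itemize}
At the end the budgets are nonnegative and have sum zero. So type $t$ has received exactly $b_t-a_t(X)$ pairs.

\emph{Realizing the types.} Let $\delta>0$. The center of a group in $V$ is its common value $x_v$. The center of $W_i$ is $\frac12\mathbf 1+(\frac12+i\delta)t$, where $\mathbf 1=(1,\dots,1)$ and $t$ is the type of the bundle of $W_i$. This center forms a pair of type $t$ with every point of $[0,1]^m$, and also with the centers of $W_1,\dots,W_{i-1}$.

Define $Y\in\R^{n\times m}$ as follows. In each group, row $v_0$ is the center, and row $v_j$ is the center plus $j\delta't$, where $t$ is the type of the bundle of $v_j$. For small $\delta'>0$, pairs in different groups have the type of their centers. A pair $\{v_i,v_j\}$ inside a group, with $i<j$, has the type of the bundle of $v_j$. Hence $Y$ is a dataset with $a(Y)=b$. If $\delta$ and $\delta'$ are small enough, then
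\[
\|Y-S\|^2\le\sum_{v\in V}\|x_v-S^v\|^2+mh+1 .
\]
Let $\hat S$ be the rearrangement of $S$ with the same column ranks as $Y$. Then $a(\hat S)=b$. The rearrangement inequality gives $\|\hat S-Y\|\le\|S-Y\|$, and so $\|\hat S-S\|\le2\|Y-S\|$.
\end{proof}

The main result follows by iterating Lemma~\ref{lem:step} and then applying Lemma~\ref{lem:complete}.

\begin{theorem}\label{thm:main}
Let $O,S\in\R^{n\times m}$ be datasets, and consider the bound
\begin{equation}\label{eq:main}
\|\hat S-S\|\le C\sqrt n\,L\,\bigl(\omega(\varepsilon)+n^{-1/4}\bigr),
\end{equation}
where $C$ depends only on $m$.
\begin{enumerate}
\item[(i)] There is a rearrangement $\hat S$ of $S$ with $\Sig(\hat S)=\Sig(O)$ that satisfies~\eqref{eq:main} with $\varepsilon=\|\Sig(O)-\Sig(S)\|_1$.
\item[(ii)] There is a rearrangement $\hat S$ of $S$ with $\tau(\hat S)=\tau(O)$ that satisfies~\eqref{eq:main} with $\varepsilon=\|\tau(O)-\tau(S)\|$.
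\end{enumerate}
For $n\ge n_0$, part (i) remains true if $\Sig(O)$ is replaced by $b/\binom n2$, for any $b\in\N^K$ with sum $\binom n2$.
\end{theorem}

\begin{proof}
If $n<n_0$, take the rearrangement of $S$ with the column ranks of $O$. It satisfies $\|\hat S-S\|\le\sqrt{mn}$, which implies~\eqref{eq:main}. Assume from now on that $n\ge n_0$.

(i) Let $b$ be the vector of target counts, and put $\Phi(X)=\sum_t(a_t(X)-b_t)_+$. Start from the configuration $x_v=S^v$ on $\{1,\dots,n\}$. Its value $\Phi_0$ satisfies $\Phi_0/n^2\le\min(\varepsilon,1)$. As long as $\Phi(X)>0$, choose a type $s$ with the largest excess $\Delta=a_s(X)-b_s$ and apply Lemma~\ref{lem:step}. Since $\Phi(X)/K\le\Delta\le\Phi(X)$,
\[
\Phi(X')\le\Phi(X)-\Delta+K\cdot\frac\Delta{2K}\le\Bigl(1-\frac1{2K}\Bigr)\Phi(X).
\]
As $\Phi$ is an integer, we reach a configuration $X$ on a set $V$ with $a_t(X)\le b_t$ for all $t$. Summing the bounds of Lemma~\ref{lem:step} over the steps, and using the triangle inequality and~\eqref{eq:omega}, we get
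\[
n-|V|\le C\sqrt{\Phi_0}\le Cn\,\omega(\varepsilon)^2,\qquad
\Bigl(\sum_{v\in V}\|x_v-S^v\|^2\Bigr)^{1/2}\le C\sqrt n\,\omega(\varepsilon).
\]
Lemma~\ref{lem:complete} now gives~\eqref{eq:main}.

(ii) If $\varepsilon=0$, take $\hat S=S$. Otherwise $Ma(O)-Ma(S)$ is a nonzero integer matrix, so its norm $\binom n2\varepsilon$ is at least $1$. Proposition~\ref{prop:ip}(a) yields $b\in\N^K$ with $Mb=Ma(O)$ and $\|b-a(S)\|_1\le C\binom n2\varepsilon$. The diagonal of $Mb$ shows that $b$ has sum $\binom n2$. Apply (i) to this $b$.
\end{proof}

\begin{rmk}
For $m\ge9$ the term $n^{-1/4}$ can be omitted, because a nonzero $\varepsilon$ is at least $n^{-2}$. If $O$ and $S$ have different numbers of rows, an exact match may be impossible for reasons of divisibility. In that case, let $n\ge n_0$ be the number of rows of $S$, and round $\binom n2\Sig(O)$ to a vector $b\in\N^K$ with the same sum. The theorem then matches each entry of the signature to within $1/\binom n2$.
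\end{rmk}

The bound in~\cite{OJZM} improves when the correlation matrices are far from singular. The corresponding condition here is that the target be far from the boundary of the cut polytope $\mathcal P=\operatorname{conv}\{tt^T: t\text{ a type}\}$. The exponent then no longer depends on $m$.

\begin{prop}\label{prop:interior}
Let $\gamma>0$, and suppose that $\mathcal P$ contains every symmetric matrix with unit diagonal within distance $\gamma$ of $\tau(O)$. Then Theorem~\ref{thm:main}(ii) holds with $\sqrt{\varepsilon/\gamma}$ in place of $\omega(\varepsilon)$.
\end{prop}

\begin{proof}
As before, we may assume that $n\ge n_0$ and $\varepsilon>0$. Put $r=\varepsilon/\gamma$. The matrix $P=\tau(O)+(\tau(O)-\tau(S))/r$ lies in $\mathcal P$, and $\tau(O)=(\tau(S)+rP)/(1+r)$. Hence $Mz=Ma(O)$ for some real $z\ge a(S)/(1+r)$. By Proposition~\ref{prop:ip}(b), there is $b\in\N^K$ with $Mb=Ma(O)$ and $b_t\ge a_t(S)/(1+r)-C$ for all $t$.

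Deleting a row of largest $t$-degree multiplies the count of type $t$ by at most $1-2/n$. Since $(1-2/n)^k\le1/(1+2k/n)$, the count is at most $a_t(S)/(1+r)$ after $\lceil rn/2\rceil$ such deletions. At most $\lceil C\rceil$ further deletions bring it down to $b_t$ or below. Do this for every type, stopping if no row is left, and apply Lemma~\ref{lem:complete} with $n-|V|\le C(rn+1)$.
\end{proof}

Algorithm~\ref{alg} collects the steps of the construction in Theorem~\ref{thm:main}(ii).

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Marginal-preserving Kendall Post-processing}\label{alg}
\KwIn{Datasets $O,S\in\R^{n\times m}$ with $n\ge n_0$.}
\KwOut{A rearrangement $\hat S$ of $S$ with $\tau(\hat S)=\tau(O)$.}
$b\gets$ a point of $\{z\in\N^K: Mz=Ma(O)\}$ nearest to $a(S)$ in $\|\cdot\|_1$\;
$X\gets(S^1,\dots,S^n)$\;
\While{$a_t(X)>b_t$ for some $t$}{
$s\gets$ a type with the largest excess $\Delta=a_s(X)-b_s$\;
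$X\gets$ the configuration of Lemma~\ref{lem:step}, repeating the games until its bounds hold\;
}
\KwRet the rearrangement $\hat S$ of Lemma~\ref{lem:complete}
\end{algorithm}

\section{Worst-case Evaluation}

Theorem~\ref{thm:main} raises two questions: whether its exponent must deteriorate with $m$, and whether Spearman's rho admits a similar bound. We answer both with explicit datasets, and then pass to distributions.

\subsection{Optimality of the Exponent}

Let $d_\tau(S,O)$ be the smallest value of $\|\hat S-S\|$ over the rearrangements $\hat S$ of $S$ with $\tau(\hat S)=\tau(O)$. The worst relative size of the optimal correction, for large samples, is
\[
\Omega_\tau(\varepsilon)=\limsup_{n\to\infty}\ \sup\Bigl\{\frac{d_\tau(S,O)}{\sqrt n\,L}:\ O,S\in\R^{n\times m}\text{ datasets},\ \|\tau(O)-\tau(S)\|\le\varepsilon\Bigr\}.
\]
Define $\Omega_{\Sig}$ in the same way, using $\Sig$ and $\|\cdot\|_1$.

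\begin{theorem}\label{thm:lower}
For every $m\ge2$ and $0<\varepsilon\le1$,
\[
c\,\varepsilon^{1/\max(4,\,m-1)}\le\Omega_{\Sig}(\varepsilon)\le C\,\omega(\varepsilon),
\qquad
c\,\varepsilon^{1/\max(4,\,\lceil m/3\rceil)}\le\Omega_\tau(\varepsilon)\le C\,\omega(\varepsilon).
\]
In particular, $\Omega_{\Sig}(\varepsilon)$ has exact order $\varepsilon^{1/\max(4,m-1)}$ for all $m\ne5$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}. We prove the lower bounds in four steps.

\emph{Step 1: the exponent $1/4$.} Let $n$ be even. Let all columns of $O$ equal one increasing sequence, with half of its entries in $[0,\frac13]$ and half in $[\frac23,1]$. Put $h=\lfloor n\sqrt{\varepsilon/(8m)}\rfloor$. Obtain $S$ from $O$ by exchanging, in the second column, the run of $h$ entries just below the gap with the run of $h$ entries just above it. Exactly $h^2$ pairs change type, so $\|\Sig(O)-\Sig(S)\|_1\le8h^2/n^2\le\varepsilon/m$. By~\eqref{eq:tausig}, both errors are at most $\varepsilon$. A rearrangement with $\tau(\hat S)=\tau(O)$ has $\hat S_1=\hat S_2$, and therefore
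\[
\|\hat S-S\|^2\ge\tfrac12\|S_1-S_2\|^2\ge h/9 .
\]
Thus $\Omega_\tau(\varepsilon)$ and $\Omega_{\Sig}(\varepsilon)$ are both at least $c\,\varepsilon^{1/4}$.

\emph{Step 2: a common construction.} Fix $k\ge2$, put $q=\lceil(2m/\varepsilon)^{1/k}\rceil\ge2$, and let $N\ge4$ be a large even integer. We use $n=q^kN$ rows, indexed by a \emph{cell} $B=(B_1,\dots,B_k)\in\{0,\dots,q-1\}^k$ and by $j\in\{1,\dots,N\}$. Give row $(B,j)$ a number $u\in(\frac{j-1}N,\frac jN)$, with all these numbers distinct. With $B_0=B_{k+1}=0$, define the features
\[
x_i=B_i-B_{i+1}+u,\qquad i=0,\dots,k.
\]
They have no ties and have range at most $2q$. If $x_i$ increases from one row to another, then the integer $B_i-B_{i+1}$ does not decrease. We call several features \emph{concordant} on a pair of rows if they all move in the same direction.

Suppose that $S$ contains these features and has $L\le2q$, and that $F$ is a set of types with the following two properties.
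\begin{enumerate}
\item[(A)] In $S$, types in $F$ occur only between rows of the same cell.
\item[(B)] In any dataset with no pair of type in $F$, the columns corresponding to $x_0,\dots,x_k$ are concordant on no pair.
\end{enumerate}
By (A), some type lies outside $F$. Transfer to that type the counts $a_t(S)$ of all $t\in F$. For large $N$, the last sentence of Theorem~\ref{thm:main} provides a dataset $O$ with the resulting counts, so $O$ has no pair of type in $F$. At most a fraction $q^{-k}$ of all pairs lie within a cell. Hence $\|\Sig(O)-\Sig(S)\|_1\le2q^{-k}\le\varepsilon/m$, and again both errors are at most $\varepsilon$.

Now let $\hat S$ be any dataset with no pair of type in $F$. For $j\le N/2$, each $x_i$ increases by at least $1/4$ from row $(B,j)$ to row $(B,j+N/2)$ of $S$. By (B), one of these features decreases between the same rows of $\hat S$. The two entries involved contribute at least $1/32$ to $\|\hat S-S\|^2$. There are $n/2$ such disjoint pairs of rows, so
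\begin{equation}\label{eq:lower}
\frac{\|\hat S-S\|}{\sqrt n\,L}\ge\frac1{16q}\ge c\,\varepsilon^{1/k}.
\end{equation}

\emph{Step 3: the signature.} Let $m\ge3$ and $k=m-1$. Let $S$ consist of $x_0,\dots,x_k$, and let $F=\{\mathbf 1\}$. Property (B) is immediate. If all the $x_i$ increase, then none of the integers $B_i-B_{i+1}$ decreases. Their sum is zero, so they are all unchanged, and so is $B$. This proves (A). Every $\hat S$ with the signature of $O$ avoids $F$, and~\eqref{eq:lower} gives $\Omega_{\Sig}(\varepsilon)\ge c\,\varepsilon^{1/(m-1)}$.

\emph{Step 4: the Kendall matrix.} The matrix does not determine how often $k+1$ features are concordant, but it does so for three features $f,g,h$, each taken with either sign. The proportion of such pairs is
\begin{equation}\label{eq:triple}
\tfrac14(1+\tau_{fg}+\tau_{fh}+\tau_{gh}).
\end{equation}
We add auxiliary features in order to enforce (B) through triples alone.

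Let $m\ge4$ and $k=\lceil m/3\rceil$. Put $y_0=x_0$ and $z_k=x_k$. Add features $y_1,\dots,y_{k-1}$ and $z_2,\dots,z_{k-1}$ with values in $[0,1]$, such that
\begin{align*}
&y_i\text{ orders the rows lexicographically by }(-B_1,\dots,-B_{i+1},u),\\
&z_i\text{ orders the rows lexicographically by }(B_i,\dots,B_k,u).
\end{align*}
These descriptions also hold for $y_0$ and $z_k$. We now have $3k-2\le m$ features, and we fill any remaining columns with copies of $x_0$. Let $F$ be the set of types for which at least one of the following triples is concordant:
\[
(y_{i-1},x_i,-y_i)\ \ (1\le i\le k-1),\qquad
(z_{i+1},x_i,-z_i)\ \ (2\le i\le k-1),\qquad
(y_{k-1},x_1,z_2).
\]

To prove (B), consider a pair of rows whose type is not in $F$ and on which all the $x_i$ increase. The first family of triples forces $y_1,\dots,y_{k-1}$ to increase, one after another. The second forces $z_{k-1},\dots,z_2$ to increase. The last triple is then concordant, a contradiction.

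To prove (A), consider two rows of $S$ and an index $1\le i\le k-1$. Suppose first that $y_{i-1}$ and $x_i$ increase. If $(B_1,\dots,B_i)$ changes, then $y_i$ increases along with $y_{i-1}$. Otherwise $u$ increases and $-B_{i+1}$ does not decrease, so again $y_i$ increases. Hence no triple of the first family is concordant.

Suppose next that $z_{i+1}$ and $x_i$ increase. Then neither $B_{i+1}$ nor $B_i-B_{i+1}$ decreases, so $B_i$ does not decrease, and $(B_i,\dots,B_k,u)$ increases lexicographically. For $i\ge2$ this shows that no triple of the second family is concordant. For $i=1$ it shows that, if $y_{k-1}$, $x_1$ and $z_2$ all increase, then both $(B,u)$ and $(-B,u)$ increase lexicographically. This is possible only within a cell, which proves (A).

By~\eqref{eq:triple}, every $\hat S$ with $\tau(\hat S)=\tau(O)$ avoids $F$. So~\eqref{eq:lower} gives $\Omega_\tau(\varepsilon)\ge c\,\varepsilon^{1/\lceil m/3\rceil}$.
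\end{proof}

\subsection{Failure for Spearman Correlation}

The obstruction for Spearman's rho is the following. If two features are close and have the same marginal, their difference is almost orthogonal to every Lipschitz function of either one. The Taylor expansion behind this fact is familiar from Stein's method~\cite{Rollin}.

\begin{theorem}\label{thm:spearman}
Let $m\ge3$, and let $n\ge40$ be divisible by $4$. There are datasets $O,S\in\R^{n\times m}$, whose columns are permutations of $1,\dots,n$, such that $\|\rho(O)-\rho(S)\|\le C/n$, while every rearrangement $\hat S$ of $S$ with $\rho(\hat S)=\rho(O)$ satisfies
\[
\|\hat S-S\|\ge\tfrac1{10}\sqrt n\,L .
\]
\end{theorem}

\begin{proof}
For even $N$, let $f_N(x)=\min\{2x-1,\,2(N+1-x)\}$. This function is $2$-Lipschitz and permutes $\{1,\dots,N\}$. Since $f_N(N+1-v)=f_N(v)+1$ for $v\le N/2$,
\begin{equation}\label{eq:tent}
\sum_{v=1}^N\Bigl(v-\frac{N+1}2\Bigr)f_N(v)=O(N^2).
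\end{equation}
Set $O_1=S_1=(1,2,\dots,n)$ and $O_2=S_2=(2,1,4,3,\dots,n,n-1)$. Define the third columns by
\[
S_3(v)=f_n(v),\qquad O_3(2i)=f_{n/2}(i),\qquad O_3(2i-1)=\frac n2+f_{n/2}(i).
\]
Any further columns are copies of the first. By~\eqref{eq:tent}, both $S_3$ and $O_3$ have centered inner product $O(n^2)$ with the first column. The same is true with the second column, whose entries differ from those of the first by $1$. Every centered column has squared norm $n(n^2-1)/12$. Hence $\|\rho(O)-\rho(S)\|\le C/n$.

Let $\hat S$ be a rearrangement with $\rho(\hat S)=\rho(O)$, so that $\hat S^T\hat S=O^TO$. For $D=\hat S_2-\hat S_1$ we get
\[
\|D\|^2=\|O_2-O_1\|^2=n,\qquad
\langle D,\hat S_3\rangle=\langle O_2-O_1,O_3\rangle=n^2/4 .
\]
Let $g$ be a primitive of $f_n$. The columns $\hat S_1$ and $\hat S_2$ contain the same values, so $\sum_vg(\hat S_2(v))=\sum_vg(\hat S_1(v))$. Moreover, $|g(y)-g(x)-f_n(x)(y-x)|\le(y-x)^2$. It follows that $|\langle D,f_n(\hat S_1)\rangle|\le\|D\|^2=n$. Since $S_3=f_n(S_1)$,
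\[
\frac{n^2}4-n\le\langle D,\hat S_3-f_n(\hat S_1)\rangle
\le\sqrt n\,\bigl(\|\hat S_3-S_3\|+2\|\hat S_1-S_1\|\bigr)
\le\sqrt{5n}\,\|\hat S-S\| .
\]
For $n\ge40$ we have $(n/4-1)/\sqrt5\ge n/10\ge L/10$, and the claim follows.
\end{proof}

\begin{rmk}
On these datasets the Spearman and Pearson matrices coincide, and for $m=3$ the centered data have full rank. The Procrustes correction of~\cite{OJZM} therefore has relative size tending to zero, whereas every marginal-preserving Pearson correction has relative size at least $1/10$. Thus the change of marginals observed in~\cite{OJZM} cannot be avoided by any method with a comparable guarantee.
\end{rmk}

\subsection{Consequences for Copulas}

The contrast between the two coefficients is not an effect of finite samples. By a \emph{copula} we mean a probability measure on $[0,1]^m$ with uniform marginals. We write $\tau(\mu)$ and $\rho(\mu)$ for its Kendall and Spearman matrices, and $W_2$ for the quadratic Wasserstein distance.

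\begin{cor}
For any copulas $\mu,\nu$ there is a copula $\hat\mu$ with
\[
\tau(\hat\mu)=\tau(\nu),\qquad W_2(\hat\mu,\mu)\le C\,\omega\bigl(\|\tau(\nu)-\tau(\mu)\|\bigr).
\]
For $m\ge3$ there are copulas $\mu,\nu$ with $\|\rho(\nu)-\rho(\mu)\|$ arbitrarily small, such that $W_2(\hat\mu,\mu)\ge1/10$ for every copula $\hat\mu$ with $\rho(\hat\mu)=\rho(\nu)$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main}(ii) to independent samples $S$ and $O$ of size $n$ from $\mu$ and $\nu$. Almost surely they have no ties and their empirical measures converge weakly to $\mu$ and $\nu$. Along a subsequence, the empirical measures of $\hat S$ converge to some $\hat\mu$, which is a copula because $\hat S$ has the marginals of $S$. The type of a pair is locally constant away from ties, and ties have probability zero under a copula. So the Kendall matrices converge, and~\eqref{eq:main} passes to the limit.

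For the second statement, take $S$ and $O$ from Theorem~\ref{thm:spearman}. Let $X$ be a uniformly random row of $S$ minus $\xi\mathbf 1$, where $\xi$ is independent and uniform on $[0,1]$. Let $\mu$ be the law of $X/n$, and define $\nu$ from $O$ in the same way. These are copulas, $\|\rho(\nu)-\rho(\mu)\|\le C/n$, and $|X_3-f_n(X_1)|\le3$. Let $\hat X/n$ have law $\hat\mu$, coupled optimally with $X/n$. Then $D=\hat X_2-\hat X_1$ satisfies $\E D^2=1$ and $\E[D\hat X_3]=n/4$. As in the previous proof, $|\E[Df_n(\hat X_1)]|\le1$, and hence $n/4-1\le\sqrt5\,n\,W_2(\hat\mu,\mu)+3$. The claim follows for large $n$.
\end{proof}

\section{Practical Considerations}

\subsection{Computational Complexity}

For fixed $m$, Algorithm~\ref{alg} runs in expected polynomial time, counting arithmetic operations at unit cost. The vector $b$ can be found by enumeration, since it has a fixed number of entries, each at most $n^2$. The loop is executed $O(\log n)$ times. Each attempt within it consists of $O(n^2)$ games, one assignment problem and a recount of the types, and it succeeds with probability at least $1/2$. In Lemma~\ref{lem:complete} only the ranks of $Y$ are needed, so $\delta$ and $\delta'$ can be treated as infinitesimals.

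The bound~\eqref{eq:main} is a worst-case guarantee. Because it holds uniformly, it also allows us to approximate the \emph{smallest} correction of a given input while keeping the constraint exact.

\begin{cor}\label{cor:scheme}
Fix $m$ and $\delta>0$. There is a randomized algorithm, with expected running time polynomial in $n$, that returns a rearrangement $\hat S$ of $S$ with
\[
\tau(\hat S)=\tau(O),\qquad \|\hat S-S\|\le d_\tau(S,O)+\delta\sqrt n\,L .
\]
\end{cor}

\begin{proof}
Let $k$ be an integer depending on $m$ and $\delta$, and assume that $n\ge k$. Split the values in each column into $k$ consecutive blocks of at most $2n/k$ values. Every row of a rearrangement then has a label in $\{1,\dots,k\}^m$. Two rearrangements with the same labels, row by row, are at distance at most $L\sqrt{2mn/k}$, because the widths of the blocks of a column add up to at most $L$. Their pair types can differ only on the pairs that share a block, of which there are at most $mn^2/k$.

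The \emph{profile} of a rearrangement $S'$ records, for each pair of labels, how many rows have the first label in $S$ and the second in $S'$. There are at most $(n+1)^{k^{2m}}$ candidate tables. A table is a profile exactly when it agrees with the label counts of $S$ and with the block sizes. In that case a rearrangement with this profile is obtained by assigning the new labels to the rows and then distributing the values of each block arbitrarily. Construct one $S'$ for each profile, apply Algorithm~\ref{alg} to it, and return the output nearest to $S$.

Let $S^*$ attain $d_\tau(S,O)$, and let $S'$ be the constructed rearrangement with the same profile. There is a permutation $\Pi$ of the rows such that $\Pi S$ has the labels of $S$ and $\Pi S^*$ has the labels of $S'$. Therefore
\[
\|S'-S\|\le d_\tau(S,O)+2L\sqrt{2mn/k},\qquad \|\tau(S')-\tau(O)\|\le C/k .
\]
By Theorem~\ref{thm:main}, correcting $S'$ adds at most $C\sqrt n\,L\,(\omega(1/k)+n^{-1/4})$ to the distance. This proves the claim when $k$ and $n$ are large in terms of $m$ and $\delta$. The finitely many remaining values of $n$ are handled by exhaustive search.
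\end{proof}

\subsection{Limitations}

The results concern data without ties, and they measure corrections against the range of the features, which may be large for heavy-tailed data. The constants grow rapidly with $m$, as does the degree of the polynomial in Corollary~\ref{cor:scheme}, and we have not tested the algorithms numerically. Although every output value is a value of $S$, the construction makes merged rows adjacent in rank and sends the rows it sets aside to extreme ranks.

Three quantitative points remain open. For $m\ge6$, the best exponent for the Kendall matrix is determined only up to a factor of three. We do not know whether the logarithmic factor is needed when $m=5$, or whether the term $n^{-1/4}$ is needed when $m\le8$.

\section{Conclusion}

Whether a small error in rank correlation can be removed by a small change of the data depends on the coefficient. Kendall's tau, like the whole concordance signature, can be restored exactly with the marginals unchanged, at a cost bounded by a power of the initial error. For the signature the optimal exponent is $1/\max(4,m-1)$, and for the Kendall matrix it is of the same order. Spearman's rho, which depends on triples of rows, admits no such guarantee once there are three features, and neither does Pearson correlation when the marginals are fixed. A natural next step is to treat ordinal features, where ties restrict the targets that can be attained.

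\end{document}
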